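# When Does $\ell_{\infty,1}$ Proximal Diffusion LMS Forget Its Initialization? A Sharp Threshold on the Input Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal multitask diffusion LMS algorithm of Jin, Chen, Richard and Chen promotes joint sparsity by shrinking each coefficient towards the largest magnitude found among the neighbors. Its error is known to remain bounded. This work asks whether it has a steady state independent of the initialization. For Gaussian data, the answer is governed by the spectral radius $\chi(\boldsymbol R)$ of the matrix of absolute off-diagonal input correlations. If $\chi(\boldsymbol R)<1$ and the regularization is below a level that does not depend on the step-size $\mu$, then on every network the iterates converge to within $O(\mu)$ of a single point in mean square. If $\chi(\boldsymbol R)>1$, then on every network with large enough domination number, and however weak the regularization, there are tasks for which two initializations remain separated during $e^{c/\mu}$ iterations. For first-order autoregressive covariances, the critical correlation coefficient is $1/3$. Under strong regularization, gradient noise creates such memory even with white inputs on a complete graph.

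**Index Terms:** Diffusion strategy, joint sparsity, proximal algorithm, $\ell_{\infty,1}$-norm, H-matrix, metastability.

## I. Introduction

Diffusion strategies are usually compared through their steady-state mean-square deviation [2]. This presupposes that the network forgets where it started. For linear recursions, forgetting follows from stability. For proximal recursions, it requires a separate argument.

Several such strategies have been analyzed. In [3], the authors use a contraction argument to show that single-task proximal diffusion converges to within $O(\mu)$ of the optimum. In [4], the authors bound the error of a multitask algorithm with $\ell_1$ coregularizers. In [5], the authors treat general nonsmooth coregularizers and obtain an $O(\mu)$ error, provided that the regularization strength is $O(\sqrt\mu)$. Decentralized stochastic gradient descent is studied as a Markov chain in [6], and a batch algorithm for jointly sparse recovery is shown to converge in [7].

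The closest work is [1], which introduces the algorithm considered here and bounds its bias by a multiple of the regularization strength $\lambda$. What happens inside that error region is left undetermined. The difficulty is particular to this algorithm. Its LMS step contracts the Euclidean norm at each node, whereas its proximal step copies magnitudes from neighbors, regardless of their signs and from a different neighbor for each entry.

In this paper, we keep $\lambda$ fixed as $\mu\to0$ and obtain three results:

- If the input covariance is an H-matrix, weak regularization yields a unique steady state on every network.
- Beyond that threshold, exponentially long memory occurs for every $\lambda>0$ and on every network with large domination number.
- Strong regularization produces memory even for white inputs, although the mean model of [1] predicts a unique limit.

The same matrix condition governs chaotic relaxation [8] and walk-summability [9]. In [10], it is characterized through graph covers that realize the worst signs of a matrix, an idea akin to our use of the signs of the tasks. Our two competing states are modeled on threshold-linear networks [11]. We also use the differential inclusion method of stochastic approximation [12] and a mean-field coupling in the spirit of [13].

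**Notation.** The symbol $[\cdot]_m$ denotes the $m$-th entry, $\|\cdot\|$ the Euclidean or Frobenius norm, and $t^+=\max\{t,0\}$. The set $\mathcal N_k^-$ contains the neighbors of node $k$ other than $k$. The matrix $\boldsymbol R_{\mathcal I\mathcal J}$ has the rows $\mathcal I$ and columns $\mathcal J$ of $\boldsymbol R$. Positive constants $C,c$ may change from line to line and never depend on $\mu$ or $n$.

## II. Problem Formulation

Consider a connected undirected network with $N\ge2$ nodes. Node $k$ observes

$$d_{k,n}=\boldsymbol x_{k,n}^\top\boldsymbol w_k^\star+z_{k,n},$$

where the tasks $\boldsymbol w_k^\star\in\mathbb R^L$ have a common support $\mathcal S$. With step-size $\mu$, regularization strength $\lambda>0$ and threshold $\tau\ge0$, Algorithms 1 and 2 of [1] read

$$\boldsymbol\psi_{k,n+1}=\boldsymbol w_{k,n}+\mu\boldsymbol x_{k,n}(d_{k,n}-\boldsymbol x_{k,n}^\top\boldsymbol w_{k,n}),\qquad[\boldsymbol w_{k,n+1}]_m=T_o([\boldsymbol\psi_{k,n+1}]_m),\tag{1}$$

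with

$$T_o(t)\triangleq t-\operatorname{sign}(t)\min\{\mu\lambda,(|t|-o)^+\}.\tag{2}$$

Here $o=\max_{\ell\in\mathcal N_k^-}|[\boldsymbol\psi_{\ell,n+1}]_m|$ if this maximum exceeds $\tau$, and $o=0$ otherwise. We collect the estimates in the $L\times N$ matrix $\boldsymbol W_n$ and write $\tilde{\boldsymbol w}_k=\boldsymbol w_k-\boldsymbol w_k^\star$.

**A1** (*Gaussian data*): The variables $\boldsymbol x_{k,n}\sim\mathcal N(\boldsymbol 0,\boldsymbol R)$ and $z_{k,n}\sim\mathcal N(0,\sigma_k^2)$ are mutually independent, with $\boldsymbol R>0$ and $\sigma_k>0$.

Let $\nu$ be the smallest eigenvalue of $\boldsymbol R$. For small $\mu$, the bias bound of [1] is $K\triangleq\lambda\sqrt L/\nu$.

**A2** (*Well-placed threshold*): Either $\tau=0$, or $\tau>K$ and $|[\boldsymbol w_k^\star]_m|>\tau+K$ for all $k$ and all $m\in\mathcal S$.

Assumption A2 keeps the discontinuity at $\tau$ away from the error region, so that it cannot be the cause of memory.

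**Definition 1.** The algorithm *forgets* if there are $C,c>0$ and, for every small enough $\mu$, a deterministic matrix $\boldsymbol W^\circ_\mu$ such that, for all $\boldsymbol W_0$ and $n$,

$$\mathbb E\|\boldsymbol W_n-\boldsymbol W_\mu^\circ\|^2\le C(1+\|\boldsymbol W_0\|^2)e^{-c\mu n}+C\mu.\tag{3}$$

It *has memory* if there are two initial conditions, an entry of $\boldsymbol W_n$, numbers $t_1<t_2$ and $c>0$, all independent of $\mu$, with the following property. For every small enough $\mu$, with probability at least $1-e^{-c/\mu}$, this entry stays below $t_1$ under the first initial condition, and above $t_2$ under the second, for all $n\le e^{c/\mu}$.

The two properties exclude each other. Finally, let $\chi(\boldsymbol R)$ be the spectral radius of the matrix $\boldsymbol A$ defined by

$$A_{mm}=0,\qquad A_{mj}=|R_{mj}|/R_{mm}\quad(j\ne m).\tag{4}$$

The condition $\chi(\boldsymbol R)<1$ means that $\boldsymbol R$ is an H-matrix.

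## III. Properties of the Recursion

### A. One iteration

The value $T_o(t)$ is the median of $t-\mu\lambda$, $t+\mu\lambda$ and $\operatorname{median}\{-o,t,o\}$. Therefore

$$|T_o(t)-T_{o'}(t')|\le\max\{|t-t'|,|o-o'|\}.\tag{5}$$

Next, fix $k$, $m$ and a deterministic vector $\boldsymbol e$. Regressing $z_k-\boldsymbol x_k^\top\boldsymbol e$ on $a=[\boldsymbol x_k]_m/\sqrt{R_{mm}}$ gives

$$[\boldsymbol x_k]_m(z_k-\boldsymbol x_k^\top\boldsymbol e)=-a^2[\boldsymbol{Re}]_m+h_{k,m}(\boldsymbol e)\,ab,\tag{6}$$

where $a,b$ are independent standard Gaussian variables and

$$h_{k,m}(\boldsymbol e)^2=R_{mm}(\sigma_k^2+\boldsymbol e^\top\boldsymbol{Re})-[\boldsymbol{Re}]_m^2.$$

This equals $R_{mm}(\sigma_k^2+\boldsymbol e^\top\boldsymbol Q_m\boldsymbol e)$ for a matrix $0\le\boldsymbol Q_m\le\boldsymbol R$. Hence

$$\|\nabla h_{k,m}(\boldsymbol e)\|\le\sqrt{R_{mm}}\,\|\boldsymbol R\|\,\|\boldsymbol e\|/\sigma_k.\tag{7}$$

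### B. Small step-size limit

For a network state $\boldsymbol W$, define

$$u_{k,m}=|[\boldsymbol w_k]_m|,\qquad o_{k,m}=\max_{\ell\in\mathcal N_k^-}u_{\ell,m},$$

$$\xi_{k,m}=\operatorname{sign}([\boldsymbol w_k]_m)[\boldsymbol x_k]_m(z_k-\boldsymbol x_k^\top\tilde{\boldsymbol w}_k),\qquad g_{k,m}=\mathbb E\,\xi_{k,m}.$$

By dominated convergence, we can fix $\omega\in(0,\lambda/2]$ such that

$$N^2\,\mathbb E\min\Big\{1,\frac{4\omega}{\sigma_k|[\boldsymbol x_k]_m|}\Big\}\le\frac12\quad\text{for all }k,m.\tag{8}$$

Consider a Lipschitz path with $\dot{\boldsymbol w}_k=-\boldsymbol R\tilde{\boldsymbol w}_k-\boldsymbol f_k$ and $\|\boldsymbol f_k\|_\infty\le\lambda$. Set $\varphi_{k,m}=\operatorname{sign}([\boldsymbol w_k]_m)[\boldsymbol f_k]_m$, so that $\dot u_{k,m}=g_{k,m}-\varphi_{k,m}$ where $u_{k,m}>0$. We call the path *admissible* if, almost everywhere, $\varphi_{k,m}\ge0$ and the following rules hold. The index $m$ is omitted.

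- **R1:** If $o_k>\max\{u_k,\tau\}$, then $\varphi_k=0$.
- **R2:** If $u_k>o_k$, or if $u_k>0$ and $o_k<\tau$, then $\varphi_k=\lambda$.
- **R3:** Suppose $u>0$ on a nonempty set of nodes $\mathcal A$, and $\max_{\mathcal A}u>u_\ell$ for every $\ell\notin\mathcal A$ adjacent to $\mathcal A$. Then $\sum_{k\in\mathcal A}\varphi_k\ge\omega$. If $\mathcal A$ consists of $k$ and one other node, this sum is also at least $\mathbb E\min\{\lambda,h_k(\tilde{\boldsymbol w}_k)|ab|\}$.
- **R4:** If $k,\ell$ are adjacent and $u_k,u_\ell>\tau$, then $\frac d{dt}\min\{u_k,u_\ell\}\ge\mathbb E\min\{\xi_k,\xi_\ell\}$.

**Lemma 1.** *(Trapping)* Assume A1. Let $V$ be a Lipschitz function of $\boldsymbol W$ with bounded sublevel sets. Suppose that, along every admissible path, $\dot V<0$ at almost every time at which $V$ lies in a fixed neighborhood of $\kappa$. If $V(\boldsymbol W_0)<\kappa$, there is $c>0$ such that, for all small $\mu$,

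$$\mathbb P\{V(\boldsymbol W_n)<\kappa\text{ for all }n\le e^{c/\mu}\}\ge1-e^{-c/\mu}.$$

*Proof:* See Appendix A. ■

## IV. Steady-State Analysis

### A. Forgetting below the threshold

**Theorem 1.** *(Unique steady state)* Assume A1 and $\chi(\boldsymbol R)<1$. There is $\lambda_0>0$, depending only on $\boldsymbol R$, $N$ and $\min_k\sigma_k$, such that the algorithm forgets for every $\lambda\le\lambda_0$, every network with $N$ nodes, and all tasks and thresholds satisfying A2.

*Proof:* We show that the mean evolution over $\lceil1/\mu\rceil$ iterations is a contraction up to an $O(\sqrt\mu)$ error. The comparison uses (6) to couple the data differently for each row of $\boldsymbol W_n$. See Appendix B. ■

### B. Memory above the threshold

Call a *$p$-frame* any of the following three graphs:

- a path with $3p+4$ nodes;
- a star with $p+1$ edges, each subdivided once;
- a clique with $p+1$ nodes, each carrying one pendant node.

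**Theorem 2.** *(Memory for every $\lambda$)* Assume A1 and $\chi(\boldsymbol R_{\mathcal{SS}})>1$. Let $p$ be the smallest size of a set $\mathcal J\subseteq\mathcal S$ with $\chi(\boldsymbol R_{\mathcal{JJ}})>1$, and suppose that the network has an induced $p$-frame. Let $\lambda>0$ be arbitrary, with $\tau=0$ or $\tau>K$. If $\mathcal S^c\neq\emptyset$, assume that $\tau>K$ and that all entries of $\boldsymbol R_{\mathcal S^c\mathcal S}\boldsymbol R_{\mathcal{SS}}^{-1}$ have modulus less than one. Then the algorithm has memory for a nonempty open set of tasks with support $\mathcal S$ satisfying A2.

*Proof:* For each $m\in\mathcal J$, a small group of nodes sets the magnitude of entry $m$, and the proximal step transmits it through the frame. The signs of the tasks are chosen so that two sets of entries suppress each other. See Appendix C. ■

The domination number is the smallest size of a set of nodes whose closed neighborhoods cover the network. By a theorem of Furuya [14, Theorem 1.1], for each $p$, connected graphs without an induced $p$-frame have bounded domination number. Combining Theorem 1 with Theorem 2 for $\mathcal S=\{1,\dots,L\}$ gives the following characterization.

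**Corollary 1.** *(Sharp threshold)* Assume A1 and $\chi(\boldsymbol R)\ne1$. Consider any connected network whose domination number exceeds a constant depending only on $L$. The algorithm forgets for all sufficiently small $\lambda$, and all tasks and thresholds satisfying A2, if and only if $\chi(\boldsymbol R)<1$.

**Remark 1:** A diameter of at least $3p+3$ suffices in Theorem 2, since shortest paths are induced. For small $\lambda$ we may take $\omega=\lambda/2$, and the construction then separates the two states by a fixed multiple of $\lambda$. The effect of the initialization is thus of the same order in $\lambda$ as the bias bound $K$.

### C. Memory created by gradient noise

The restriction on $\lambda$ in Theorem 1 cannot be removed, even when $\chi(\boldsymbol R)=0$.

**Theorem 3.** *(Strong regularization)* Assume A1 with $\boldsymbol R=\boldsymbol I$. Let $|\mathcal S|\ge11$, and suppose that some node has at least $|\mathcal S|$ neighbors besides itself. There is $\Lambda$, depending only on $L$, with the following property. If $\lambda\ge\Lambda\max_k\sigma_k$, and $\tau=0$ or $\tau>K$, then the algorithm has memory for some tasks with support $\mathcal S$ satisfying A2.

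*Proof:* A large error increases the gradient noise, which increases the shrinkage and sustains the error. A state with small error and little shrinkage is stable as well. See Appendix D. ■

**Remark 2:** Theorem 3 includes complete graphs, on which all nodes use the same $\ell_{\infty,1}$-norm and the aggregate regularized cost is strictly convex. For $\boldsymbol R=\boldsymbol I$ and $\tau=0$, the mean model [1, (72), (76)–(79)] is a contraction in the maximum norm by (5). That model can therefore miss a steady state of the algorithm at arbitrarily small step-sizes.

## V. Examples

### A. Autoregressive covariances

Let $R_{ij}=\rho^{|i-j|}$ with $|\rho|<1$, and let $\tau>K$. The row sums of $\boldsymbol A$ are truncations of the series $2\sum_{i\ge1}|\rho|^i=2|\rho|/(1-|\rho|)$. Hence $\chi(\boldsymbol R)<1$ for every $L$ when $|\rho|\le1/3$.

For a block of consecutive taps, the average row sum is a lower bound on $\chi$, and it tends to $2|\rho|/(1-|\rho|)$ as the block grows. Thus, when $|\rho|>1/3$, every support containing a long enough block has $\chi(\boldsymbol R_{\mathcal{SS}})>1$, whatever $L$.

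The remaining matrix condition of Theorem 2 always holds here. Indeed, by the Markov property, the nonzero entries of $\boldsymbol R_{\mathcal S^c\mathcal S}\boldsymbol R_{\mathcal{SS}}^{-1}$ have the form $\rho^i$ or $\rho^i(1-\rho^{2j})/(1-\rho^{2i+2j})$ with $i,j\ge1$. The critical coefficient is therefore exactly $1/3$.

For three consecutive taps, $\chi$ is the positive root of $t^2-\rho^2t-2\rho^2$, so $p=3$ when $\rho^2>1/3$. The $2\times10$ sensor array of [1, Section VI-C] contains an induced path with 13 nodes, obtained by switching sides at positions 1, 3, 5 and 7. On that topology, three active taps already allow memory.

### B. Nearly white inputs

Let $\boldsymbol H$ be a Hadamard matrix of order $L/2$, with $L\ge8$, and set

$$\boldsymbol R=\boldsymbol I+\frac3L\begin{bmatrix}\boldsymbol 0&\boldsymbol H\\\boldsymbol H^\top&\boldsymbol 0\end{bmatrix}.$$

Its eigenvalues are $1\pm3/\sqrt{2L}$, yet $\chi(\boldsymbol R)=3/2$. An eigenvalue spread arbitrarily close to one is thus compatible with memory for every $\lambda>0$.

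## VI. Conclusion

We determined when the $\ell_{\infty,1}$ proximal diffusion LMS is guaranteed a steady state independent of its initialization. For weak regularization, the threshold is $\chi(\boldsymbol R)=1$, and it is the same on all networks with large domination number. For strong regularization, even white inputs do not guarantee forgetting. The boundary case $\chi(\boldsymbol R)=1$, the best dependence of $\lambda_0$ on the network, and the reweighted algorithm are not treated here.

## Appendix A: Proof of Lemma 1

Let $\Theta(\boldsymbol W)$ list the entries of $\boldsymbol W$ and all the minima $\min\{u_{k,m},u_{\ell,m}\}$. Write

$$\Theta(\boldsymbol W_{n+1})-\Theta(\boldsymbol W_n)=\mu\Phi_\mu(\boldsymbol W_n)+\boldsymbol\zeta_{n+1},$$

where $\boldsymbol\zeta_{n+1}$ has zero conditional mean. Let $n^*$ be the first time at which $V\ge\kappa$.

Before $n^*$, the drift $\Phi_\mu$ is bounded uniformly in $\mu$. By A1, the increments divided by $\mu$ have a uniformly bounded exponential moment. Each entry $\zeta$ of $\boldsymbol\zeta_{n+1}$ thus satisfies $\mathbb E\{e^{\theta\zeta}\mid\text{past}\}\le e^{C\theta^2\mu^2}$ for $|\theta|\le c/\mu$.

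Fix $\epsilon>0$. Chernoff's inequality for the stopped sums and a union bound give $c_\epsilon>0$ such that, for small $\mu$ and with probability at least $1-e^{-c_\epsilon/\mu}$,

$$\Big\|\sum_{n<i\le n'}\boldsymbol\zeta_i\Big\|\le\epsilon\quad\text{whenever }0\le n'-n\le1/\mu\tag{9}$$

and $n'\le\min\{n^*,e^{c_\epsilon/\mu}\}$. It suffices to find $\epsilon$ such that, for $\mu\le\epsilon$, no trajectory with finite $n^*$ satisfies (9) up to $n^*$.

Suppose that such trajectories exist for a sequence $\mu\le\epsilon\to0$. Their increments over the windows in (9) are at most $C\mu(n'-n)+\epsilon$. Since $V(\boldsymbol W_0)<\kappa$, the quantity $\mu n^*$ is bounded away from zero. By the Arzelà–Ascoli argument, a subsequence of the paths $t\mapsto\boldsymbol W_{n^*+\lfloor t/\mu\rfloor}$ converges uniformly on some interval $[-t_0,0]$ to a Lipschitz path with

$$V(\boldsymbol W(t))\le\kappa=V(\boldsymbol W(0)).\tag{10}$$

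By (9), the drifts converge weakly to the derivative of $\Theta(\boldsymbol W(t))$.

We claim that this path is admissible. The bound $\|\boldsymbol f_k\|_\infty\le\lambda$ follows from (2). The hypotheses of R1–R4, and the condition $u_k>0$, are strict inequalities. If they hold at $\boldsymbol W(t)$, they hold with probability tending to one for the vectors $\boldsymbol\psi$ computed from the approximating state, and the signs of the nonzero entries are preserved. We check that the drifts then satisfy the conclusions up to $o(1)$.

The sign condition, R1 and R2 follow directly from (2).

For R3, condition on all data except $z_k$. The Gaussian density bound shows that $\big||\psi_k|-|\psi_\ell|\big|\le2\mu\omega$ has probability at most the expectation in (8). Hence, with probability at least $1/2$, all gaps exceed $2\mu\omega$. The largest entry in $\mathcal A$ is then shrunk by at least $2\mu\omega$.

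If $\mathcal A$ has two nodes, the shrinkage is at least the minimum of $\mu\lambda$ and their gap. By (6), this gap equals $\mu|Y+h_kab|$, with $(Y,a)$ independent of $b$. Translating a centered Gaussian variable cannot increase its probability of lying in a symmetric interval. This gives the second bound in R3.

For R4, the proximal step leaves the smaller of $|\psi_k|,|\psi_\ell|$ unchanged and does not move the larger below it. The increment of their minimum is therefore at least $\mu\min\{\xi_k,\xi_\ell\}$. The exceptional event contributes $o(\mu)$ by uniform integrability.

By Fatou's lemma, these linear inequalities pass to the weak limit. The path is thus admissible, and $V$ strictly decreases near $t=0$. This contradicts (10). ■

## Appendix B: Proof of Theorem 1

Since $\chi(\boldsymbol R)<1$, the vector $\boldsymbol v=(\boldsymbol I-\boldsymbol A)^{-1}\boldsymbol 1$ is positive and satisfies, for some $\theta\in(0,1)$,

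$$\sum_{j\ne m}|R_{mj}|v_j\le\theta R_{mm}v_m\quad\text{for all }m.\tag{11}$$

Set $|\boldsymbol W|_v=\max_{k,m}|[\boldsymbol w_k]_m|/v_m$ and $n_0=\lceil1/\mu\rceil$. We write $\operatorname{rms}(\cdot)$ for the root mean square, computed with $|\cdot|_v$ for matrices.

**Step 1: Localization.** Let $\Omega=\{\boldsymbol W:\|\tilde{\boldsymbol w}_k\|\le K\text{ for all }k\}$, and let $\Pi$ be the Euclidean projection onto $\Omega$. We have

$$\tilde{\boldsymbol w}_{k,n+1}=(\boldsymbol I-\mu\boldsymbol R)\tilde{\boldsymbol w}_{k,n}+\mu\boldsymbol s_{k,n}-\boldsymbol\gamma_{k,n+1},$$

where $\|\boldsymbol\gamma_{k,n+1}\|\le\mu\nu K$. The gradient noise $\boldsymbol s_{k,n}$ is conditionally centered, with conditional second moment at most $C(1+\|\tilde{\boldsymbol w}_{k,n}\|^2)$.

Let $\boldsymbol p$ be the projection of $\tilde{\boldsymbol w}_{k,n}$ onto the ball of radius $K$. For small $\mu$, the vector $(\boldsymbol I-\mu\boldsymbol R)\boldsymbol p-\boldsymbol\gamma_{k,n+1}$ lies in this ball. The distance $l_n$ from $\tilde{\boldsymbol w}_{k,n}$ to the ball therefore satisfies

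$$\mathbb E\,l_{n+1}^2\le(1-\mu\nu)^2\,\mathbb E\,l_n^2+C\mu^2(1+\mathbb E\,l_n^2).$$

Consequently,

$$\operatorname{rms}(\operatorname{dist}(\boldsymbol W_n,\Omega))\le C\epsilon_n,\qquad\epsilon_n\triangleq(1+\|\boldsymbol W_0\|)e^{-\mu\nu n/2}+\sqrt\mu.\tag{12}$$

The same bound holds for the matrix $\boldsymbol\Psi_{n+1}$ of intermediate estimates.

**Step 2: A Lipschitz recursion.** If $\tau>0$, modify the proximal step by always using the neighborhood maximum on the rows $m\in\mathcal S$, and $o=0$ on the other rows. If $\tau=0$, leave it unchanged. By (5), the resulting map $\hat T_m$ on row $m$ is nonexpansive in the maximum norm.

By A2, the original and modified maps agree on a fixed neighborhood of $\Omega$. Elsewhere they differ by $O(\mu)$. Their difference at $\boldsymbol\Psi$ is thus at most $C\mu\operatorname{dist}(\boldsymbol\Psi,\Omega)$.

Let $\hat{\boldsymbol W}_n(\boldsymbol U)$ be the modified recursion started at $\boldsymbol U$. Each iteration is $(1+\mu X_n)$-Lipschitz for $|\cdot|_v$, where $X_n=C\max_k\|\boldsymbol x_{k,n}\|^2$ is independent of the past. Running it with the data from time $t$ onward, we obtain from (12) and Gronwall's inequality

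$$\operatorname{rms}\big(\boldsymbol W_{t+n_0}-\hat{\boldsymbol W}_{n_0}(\Pi\boldsymbol W_t)\big)\le C\epsilon_t.\tag{13}$$

For $\boldsymbol U\in\Omega$, let $\bar{\boldsymbol W}_n(\boldsymbol U)=\mathbb E\hat{\boldsymbol W}_n(\boldsymbol U)$. Step 1 applies to the modified recursion, and taking expectations in its first equation shows that $\bar{\boldsymbol W}_n\in\Omega$.

For $n\le n_0$, resampling the data of one instant changes $\hat{\boldsymbol W}_n$ by $O(\mu)$ in root mean square. The Efron–Stein inequality [15, Theorem 3.1] bounds a variance by half the sum of the mean squared changes under such resamplings. Hence, uniformly on $\Omega$,

$$\operatorname{rms}(\hat{\boldsymbol W}_n-\bar{\boldsymbol W}_n)\le C\sqrt\mu\qquad(n\le n_0).\tag{14}$$

**Step 3: Decoupling the rows.** Fix $m$, and let $\boldsymbol e_{k,n}=\bar{\boldsymbol w}_{k,n}-\boldsymbol w_k^\star$. Applying (6) to these deterministic vectors defines independent standard Gaussian variables $a_{k,n},b_{k,n}$. Let $\boldsymbol y_0\in\mathbb R^N$ be row $m$ of $\boldsymbol U$, and set $\boldsymbol y_{n+1}=\hat T_m(\boldsymbol y_n+\mu\boldsymbol r_n)$, where

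$$[\boldsymbol r_n]_k=-a_{k,n}^2\Big(R_{mm}\big([\boldsymbol y_n]_k-[\boldsymbol w_k^\star]_m\big)+\sum_{j\ne m}R_{mj}[\boldsymbol e_{k,n}]_j\Big)+h_{k,m}(\boldsymbol e_{k,n})a_{k,n}b_{k,n}.$$

By (6), the LMS increment of the corresponding entry of $\hat{\boldsymbol W}_n$ is $\mu$ times

$$[\boldsymbol r_n]_k+[\boldsymbol x_{k,n}]_m^2\big([\boldsymbol y_n]_k-[\bar{\boldsymbol w}_{k,n}]_m\big)-[\boldsymbol x_{k,n}]_m\boldsymbol x_{k,n}^\top(\hat{\boldsymbol w}_{k,n}-\bar{\boldsymbol w}_{k,n}).$$

The maximum-norm distance $\delta_n$ between $\boldsymbol y_n$ and row $m$ of $\hat{\boldsymbol W}_n$ thus satisfies

$$\delta_{n+1}\le\delta_n+\mu X_n\big(\delta_n+|\hat{\boldsymbol W}_n-\bar{\boldsymbol W}_n|_v\big).$$

With (14), this gives $\operatorname{rms}(\delta_n)\le C\sqrt\mu$ for $n\le n_0$.

**Step 4: Contraction.** Construct $\boldsymbol y_n'$ in the same way from $\boldsymbol U'\in\Omega$. Driving it with the variables $a_{k,n},b_{k,n}$ used for $\boldsymbol y_n$ does not change its law. With this coupling, set

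$$\Delta_n=\frac{\|\boldsymbol y_n-\boldsymbol y_n'\|_\infty}{v_m},\qquad D_n=|\bar{\boldsymbol W}_n(\boldsymbol U)-\bar{\boldsymbol W}_n(\boldsymbol U')|_v,\qquad\beta=\max_{n\le n_0}D_n.$$

Step 3 gives $D_n\le\max_m\mathbb E\Delta_n+C\sqrt\mu$.

Below, $c_1,C_1,C_2$ depend only on $\boldsymbol R$, $N$ and $\min_k\sigma_k$. Let $t_k=\mu R_{mm}a_{k,n}^2$. By (7), (11) and $\|\boldsymbol e_{k,n}\|\le K$,

$$\Delta_{n+1}\le\max_k\{|1-t_k|\Delta_n+t_k\theta\beta\}+C_1\mu\lambda\beta\max_k|a_{k,n}b_{k,n}|.$$

Since $|1-t|\le1-t+t^2$, the excess $G_n=(\Delta_n-\theta\beta)^+$ satisfies

$$G_{n+1}\le\Big(1-\min_kt_k+\sum_kt_k^2\Big)G_n+\beta\sum_kt_k^2+C_1\mu\lambda\beta\max_k|a_{k,n}b_{k,n}|.$$

As $\mathbb E\min_ka_{k,n}^2>0$, for small $\mu\le\lambda$ we obtain

$$\mathbb EG_{n+1}\le(1-c_1\mu)\mathbb EG_n+C_2\mu\lambda\beta.$$

Choose $\lambda_0$ such that $\theta'=\theta+C_2\lambda_0/c_1<1$. With $p_n=(1-c_1\mu)^n$, iteration yields

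$$D_n\le p_n\max\{D_0,\theta\beta\}+(1-p_n)\theta'\beta+C\sqrt\mu.$$

Maximizing over $n$ gives $\beta\le\max\{D_0,\theta'\beta\}+C\sqrt\mu$, and hence $\beta\le D_0+C\sqrt\mu$. Now take $n=n_0$. The map $F=\bar{\boldsymbol W}_{n_0}$ satisfies

$$|F(\boldsymbol U)-F(\boldsymbol U')|_v\le q|\boldsymbol U-\boldsymbol U'|_v+C\sqrt\mu,\qquad q=\theta'+(1-\theta')e^{-c_1}<1.\tag{15}$$

**Step 5: Conclusion.** The continuous map $F:\Omega\to\Omega$ has a fixed point $\boldsymbol W_\mu^\circ$ by Brouwer's theorem. Combining (12)–(15) gives

$$\operatorname{rms}(\boldsymbol W_{t+n_0}-\boldsymbol W_\mu^\circ)\le q\operatorname{rms}(\boldsymbol W_t-\boldsymbol W_\mu^\circ)+C\epsilon_t.$$

For $t<n_0$, (12) bounds $\operatorname{rms}(\boldsymbol W_t-\boldsymbol W_\mu^\circ)$ by $C(1+\|\boldsymbol W_0\|)$. Iterating proves (3). ■

## Appendix C: Proof of Theorem 2

Here and in Appendix D we use a standard fact: two Lipschitz functions of time have the same derivative at almost every time at which they are equal. In particular, the derivative of a finite maximum is that of *any* term attaining it.

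**Step 1: Splitting the entries.** Take $\mathcal J$ of size $p$ with $\chi_0=\chi(\boldsymbol R_{\mathcal{JJ}})>1$. By minimality, $\boldsymbol A_{\mathcal{JJ}}$ is irreducible, so it has a Perron vector $\boldsymbol v>0$. Positive definiteness gives $\chi<1$ for every pair of indices, so $p\ge3$.

Split $\mathcal J=\mathcal P\cup\mathcal Q$ with $|\mathcal P|=2$. Then $\chi(\boldsymbol R_{\mathcal{PP}})<1$, and also $\chi(\boldsymbol R_{\mathcal{QQ}})<1$. Otherwise, an irreducible component of $\mathcal Q$ would have spectral radius at least one. Adding an index of $\mathcal P$ linked to it would strictly increase this radius, contradicting minimality. From now on, the two parts play symmetric roles.

**Step 2: Roles of the nodes.** In the path, the two ends are *guards* and their neighbors are *anchors*. The remaining nodes form consecutive triples $\mathcal C_m$, $m\in\mathcal J$, with middle nodes $k_m$.

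In the other two frames, one pendant node is a guard and its neighbor is an anchor. Each remaining pendant node $k_m$ forms $\mathcal C_m$ together with its neighbor.

Set $\mathcal C_m=\emptyset$ for $m\notin\mathcal J$. The nodes of the frame other than guards are *active*, and all other nodes of the network are *passive*. The *followers* of $m$ are the active nodes that are neither anchors nor in $\mathcal C_m$. Within each frame:

- guards are adjacent only to anchors;
- $\mathcal C_m$ is the closed neighborhood of $k_m$;
- every connected component of the followers of $m$ is adjacent to an anchor and, if $m\in\mathcal J$, to $\mathcal C_m$.

**Step 3: The tasks.** For $k\in\mathcal C_m$ and $j\in\mathcal J\setminus\{m\}$, choose $s_{k,j}=\pm1$ so that $s_{k,j}R_{mj}$ equals $-|R_{mj}|$ if $j$ and $m$ lie in the same part, and $|R_{mj}|$ otherwise. All other $s_{k,j}$ equal one.

For active $k$, define $\boldsymbol\pi_k\in\mathbb R^{\mathcal S}$ as follows. It vanishes at anchors. Its entry $m$ is $\delta$ if $k$ is a follower of $m$. For $k\in\mathcal C_m$,

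$$[\boldsymbol\pi_k]_m=\lambda1_{\{k=k_m\}}+\eta\Big(R_{mm}v_m-\sum_{j\ne m\text{ in the part of }m}|R_{mj}|v_j\Big).$$

On $\mathcal S$, the task of an active node is

$$B\boldsymbol s_k+\boldsymbol R_{\mathcal{SS}}^{-1}\operatorname{diag}(\boldsymbol s_k)\boldsymbol\pi_k,\qquad\boldsymbol s_k=(s_{k,j})_{j\in\mathcal S}.$$

The entries on $\mathcal S$ equal $2B$ at guards and $B/2$ outside the frame. All tasks vanish off $\mathcal S$.

For active $k$, set $y_{k,j}=s_{k,j}[\boldsymbol w_k]_j-B1_{\{j\in\mathcal S\}}$. While the entries on $\mathcal S$ have the signs $\boldsymbol s_k$,

$$g_{k,m}=[\boldsymbol\pi_k]_m-\sum_js_{k,m}s_{k,j}R_{mj}y_{k,j}\qquad(m\in\mathcal S),\tag{16}$$

$$-[\boldsymbol R\tilde{\boldsymbol w}_k]_m=[\boldsymbol R_{\mathcal S^c\mathcal S}\boldsymbol R_{\mathcal{SS}}^{-1}\operatorname{diag}(\boldsymbol s_k)\boldsymbol\pi_k]_m-\sum_js_{k,j}R_{mj}y_{k,j}\qquad(m\notin\mathcal S).$$

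Each $\boldsymbol\pi_k$ is within $O(\delta+\eta)$ of zero or of $\lambda$ times a coordinate vector. We can therefore choose $0<\delta\le\omega/(3N)$, and then $\eta>0$, so that

$$\delta/2\le g_{k,m}\le2\delta\ \text{ for followers of }m\in\mathcal S,\qquad|[\boldsymbol R\tilde{\boldsymbol w}_k]_m|\le\lambda-\delta\ \text{ for active }k,\ m\notin\mathcal S,\tag{17}$$

whenever all $|y_{k,j}|\le2\eta\chi_0\|\boldsymbol v\|_\infty$.

Finally, take $B$ large. Then A2 holds. Moreover, in this region, and while passive nodes have $\|\tilde{\boldsymbol w}_k\|\le K+1$, the signs are as assumed and the magnitudes on $\mathcal S$ are ordered as follows:

$$\text{guards}>\text{active nodes}>\text{nodes outside the frame}>\tau.$$

**Step 4: The state in which $\mathcal P$ prevails.** Define reference values

- $\bar y_{k,m}=\eta v_m$ if $m\in\mathcal P$ and $k$ is not an anchor;
- $\bar y_{k,m}=-\eta(\chi_0-1)v_m$ if $m\in\mathcal Q$ and $k\in\mathcal C_m$;
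- $\bar y_{k,m}=0$ otherwise.

Let $e_{k,m}=y_{k,m}-\bar y_{k,m}$. Let $E_m$ and $Z_m$ be the maxima of $|e_{k,m}|$ over $\mathcal C_m$ and over the followers of $m$, respectively. Since $\boldsymbol A_{\mathcal{JJ}}\boldsymbol v=\chi_0\boldsymbol v$, substitution in (16) gives

$$\big|g_{k,m}-\lambda1_{\{k=k_m\}}+R_{mm}e_{k,m}\big|\le\sum_{j\ne m}|R_{mj}|Z_j\qquad(k\in\mathcal C_m).\tag{18}$$

Choose $\alpha_m>0$, $m\in\mathcal P$, with $\boldsymbol A_{\mathcal{PP}}\boldsymbol\alpha<\boldsymbol\alpha$ entrywise. Set $\beta_m=(1+\epsilon)\alpha_m$ on $\mathcal P$, $\beta_m=\epsilon$ elsewhere, and $\alpha_0=\epsilon/2$. Taking $\epsilon$ small and $\alpha_m$ large for $m\in\mathcal Q$ ensures

$$\sum_{j\ne m}|R_{mj}|\beta_j<R_{mm}\alpha_m\qquad(m\in\mathcal J).\tag{19}$$

Define

$$V=\max\Big\{\max_{k\text{ passive}}(\|\tilde{\boldsymbol w}_k\|-K),\ \max_{k\text{ anchor}}\frac{\|\tilde{\boldsymbol w}_k\|}{\alpha_0},\ \max_{m\in\mathcal J}\frac{E_m}{\alpha_m},\ \max_{m\le L}\frac{Z_m}{\beta_m}\Big\}.$$

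For small $V$, (17) and the ordering above hold, and all entries off $\mathcal S$ have magnitude below $\tau$.

**Step 5: Decrease of $V$.** Consider an admissible path at a time when $V>0$ is small. We examine each type of term that may attain the maximum.

*Passive nodes.* The derivative of $\|\tilde{\boldsymbol w}_k\|$ is at most $-\nu\|\tilde{\boldsymbol w}_k\|+\lambda\sqrt L=-\nu V$.

*Anchors.* By R1, the adjacent guard makes $\boldsymbol f_k$ vanish on $\mathcal S$. Off $\mathcal S$, we have $[\tilde{\boldsymbol w}_k]_m[\boldsymbol f_k]_m\ge0$. The derivative of $\|\tilde{\boldsymbol w}_k\|$ is thus at most $-\nu\|\tilde{\boldsymbol w}_k\|$.

*The terms $E_m$.* Suppose first that $e_{k,m}=E_m$ for some $k\in\mathcal C_m$. If we can take $k\ne k_m$, use $\varphi_{k,m}\ge0$. Otherwise, $k_m$ is strictly above all its neighbors, and R2 gives $\varphi_{k_m,m}=\lambda$.

Suppose next that $e_{k,m}=-E_m$. If we can take $k=k_m$, use $\varphi_{k_m,m}\le\lambda$. Otherwise, $k$ is strictly below its neighbor $k_m$, and R1 gives $\varphi_{k,m}=0$.

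In all four cases, (18) and (19) give

$$\dot E_m\le-\Big(R_{mm}\alpha_m-\sum_{j\ne m}|R_{mj}|\beta_j\Big)V<0.$$

*The terms $Z_m$ with $m\notin\mathcal S$.* Rule R2 and (17) give $\dot Z_m\le-\delta$.

*The terms $Z_m$ with $m\in\mathcal S$.* Call *leaders* the nodes of $\mathcal C_m$ if $m\in\mathcal P$, and the anchors otherwise. Leaders have the same reference value as followers, and they satisfy $|e_{k,m}|<Z_m$ by the choice of weights. The remaining active nodes have strictly smaller reference values.

Suppose that the set $\mathcal A$ of followers with $e_{k,m}=Z_m$ is nonempty. For small $V$, all its outside neighbors have strictly smaller magnitudes. Averaging over $\mathcal A$ and using R3, we obtain

$$\dot Z_m\le2\delta-\omega/N\le-\delta.$$

Otherwise, some follower has $e_{k,m}=-Z_m$. Follow a path through followers from this node to a leader. Along it, some follower with $e_{k,m}=-Z_m$ has a neighbor of strictly larger magnitude. Rule R1 and (17) give $\dot Z_m\le-\delta/2$.

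**Step 6: Conclusion.** Lemma 1 applies at every sufficiently small level $\kappa>0$, starting from a point with $V=0$. For $m\in\mathcal P$ and small $\kappa$, it keeps $[\boldsymbol w_{k_m,n}]_m$ above $B+\eta v_m/2$. Exchanging $\mathcal P$ and $\mathcal Q$ leaves the tasks unchanged and keeps the same entry below $B$. The algorithm therefore has memory.

Near the level $\kappa$, all the bounds on $\dot V$ are uniformly negative. A small perturbation of the tasks on $\mathcal S$ changes the drifts only slightly, and does not affect the rules used in Step 5. The same two functions $V$ thus work for an open set of tasks. ■

## Appendix D: Proof of Theorem 3

Let $k_0$ be a node with distinct neighbors $k_m$, $m\in\mathcal S$. Since $\mathbb E|ab|=2/\pi$ and $\pi^2<10$, there are $0<D<y\le\lambda/4$, both absolute multiples of $\lambda$, such that

$$\mathbb E\min\{\lambda,\sqrt{10}\,y|ab|\}>2y+D.\tag{20}$$

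For $m\in\mathcal S$, set $[\boldsymbol w_{k_0}^\star]_m=B$ and $[\boldsymbol w_{k_m}^\star]_m=B+D$. All other entries on $\mathcal S$ equal $B/2$. Write $u_m=u_{k_0,m}$ and $u_m'=u_{k_m,m}$.

Take $B$ large. Then A2 holds. While all $\|\tilde{\boldsymbol w}_k\|\le K+\lambda$, the entries on $\mathcal S$ exceed $\tau$, and $u_m,u_m'$ exceed all other magnitudes in row $m$. Since $\boldsymbol R=\boldsymbol I$,

$$h_{k,m}(\boldsymbol e)^2=\sigma_k^2+\sum_{j\ne m}[\boldsymbol e]_j^2.$$

As in Appendix C, each term $\|\tilde{\boldsymbol w}_k\|-K$ decreases when positive.

**The state with large error.** Define

$$V_1=\max\Big\{\max_{m\in\mathcal S}\max\{u_m,u_m'\}-B+2y,\ \max_k(\|\tilde{\boldsymbol w}_k\|-K)\Big\}.$$

Suppose that $V_1$ is close to $y$ and is attained by the first term at index $m$. Set $y'=2y-V_1$, which is close to $y$. If $u_m\ne u_m'$, then R2 gives $\dot V_1\le y'+D-\lambda<0$.

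If $u_m=u_m'$, note that every entry of $k_0$ on $\mathcal S$ is at most $B-y'$. Hence $h_{k_0,m}\ge\sqrt{10}\,y'$. By R3 and (20),

$$2\dot V_1\le2y'+D-\mathbb E\min\{\lambda,\sqrt{10}\,y'|ab|\}<0.$$

Initialize all $u_m,u_m'$ at $B-2y$ and the other entries at their true values. Then $V_1=0$, and Lemma 1 keeps $u_m$ below $B-y$.

**The state with small error.** Let $a,b,a',b'$ be independent standard Gaussian variables. By dominated convergence, there is $0<\epsilon<D/4$, with $\epsilon/\lambda$ depending only on $L$, such that

$$\mathbb E\Big(2a^2+2\sqrt L\,(|ab|+|a'b'|)-\frac D{2\epsilon}a'^2\Big)^+<\frac12.\tag{21}$$

Set $\Lambda=\lambda/\epsilon$, so that all $\sigma_k\le\epsilon$. Let $V_2$ be the maximum of the terms $\|\tilde{\boldsymbol w}_k\|-K$ and, for $m\in\mathcal S$, of

$$B-\min\{u_m,u_m'\},\quad2(u_m-B),\quad u_m'-B,\quad|[\tilde{\boldsymbol w}_{k_m}]_j|\ (j\ne m),\quad|[\tilde{\boldsymbol w}_{k_0}]_j|\ (j\notin\mathcal S).$$

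Suppose that $\epsilon/2<V_2<2\epsilon$, and consider a term attaining the maximum. The last two types decrease, by R1 on $\mathcal S$ and by $\varphi\ge0$ off $\mathcal S$. The second decreases because $\varphi\ge0$. For the third, we have $u_m'>u_m$, and R2 gives $\dot V_2\le D-\lambda<0$.

It remains to treat the first term. If $u_m'<u_m$, then R1 gives $\dot u_m'=D+V_2>0$. Otherwise $u_m=B-V_2$, and (6) gives

$$\xi_{k_0,m}=V_2a^2+hab,\qquad\xi_{k_m,m}=ga'^2+h'a'b',$$

with $g\ge D/2$ and $h,h'\le2\sqrt L\,\epsilon$. By R4 and (21),

$$\frac d{dt}\min\{u_m,u_m'\}\ge V_2-\mathbb E(\xi_{k_0,m}-\xi_{k_m,m})^+>V_2-\epsilon/2>0.$$

Initialize all $u_m'$ at $B$ and the other entries at their true values. Then $V_2=0$, and Lemma 1 keeps $u_m$ above $B-\epsilon$. Since $\epsilon<y$, the algorithm has memory. ■
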